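# Operator Splitting with Two-Sample Hamilton-Jacobi Proximals

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hamilton-Jacobi proximal (HJ-Prox) estimates a proximal point by a weighted average of Gaussian samples. Di, Chi and Wu Fung proved that splitting algorithms built on this estimator converge almost surely if the sample size $N_k$ at iteration $k$ grows fast enough. For Douglas–Rachford and Davis–Yin splitting, their conditions require growth faster than $e^{k^2}$. We show that two samples per call suffice. With suitable parameters, the proximal point, proximal gradient, Douglas–Rachford, Davis–Yin and primal–dual hybrid gradient methods converge almost surely to an exact minimizer for every fixed $N\ge2$, and the functions need not be globally Lipschitz. For a constant step size and vanishing temperature, we characterize the schedules that make all the splitting methods converge on every Lipschitz problem. Exponential sample sizes are then unavoidable in general, but for bounded solution sets the threshold drops to $\log N_k/\sqrt{\log k}\to\infty$.

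## 1. Introduction

A splitting algorithm minimizes a sum of convex functions through the proximal operators of its terms. When no formula for such an operator is available, HJ-Prox (Osher et al., 2023) estimates it from function values. Di et al. (2026) proved almost sure convergence of the resulting algorithms by making the estimation errors summable. This requires very large samples, and they point to the gap between their theory and their fixed-sample experiments as an open issue.

We prove convergence without summable errors. At every sample size, HJ-Prox satisfies in expectation the variational inequality of a proximal step, with a shortened step size and a small additive error. The shortening is explicit and can be matched across the terms of the objective.

### 1.1 Contributions

- We prove a proximal inequality for HJ-Prox that holds for every real-valued convex function and every sample size (Theorem 3.3).
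- For the proximal point method (PPM) with summable sampling variances, we give a necessary and sufficient condition for convergence. It allows two samples and a constant step (Theorem 3.4).
- Our main result is that proximal gradient descent (PGD), Douglas–Rachford splitting (DRS), Davis–Yin splitting (DYS) and primal–dual hybrid gradient (PDHG) converge almost surely with two samples per call (Theorem 3.6). Two is the minimum, since the one-sample estimator does not depend on the function.
- For splitting with a constant step, we find the exact conditions on the temperature and the sample size (Theorem 3.7).

## 2. Background

We consider
$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+g(Ax)+h(x).$$
Throughout, all functions are real-valued and convex, $\nabla h$ is $L'$-Lipschitz, and $X^*=\arg\min F$ is nonempty. We take $A=I$ except in PDHG. Starting points and parameter schedules are deterministic, and every call to HJ-Prox uses fresh samples.

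### 2.1 Hamilton-Jacobi-based Proximal (HJ-Prox)

Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $a\in\mathbb R^d$. Fix a step $t>0$, a temperature $\delta>0$ and a sample size $N\ge2$. Put $\sigma^2=t\delta$ and $Y_i=a+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors. The estimator is
$$\hat P=\sum_{i=1}^Np_iY_i,\qquad p_i=\frac{e^{-\varphi(Y_i)/\delta}}{\sum_je^{-\varphi(Y_j)/\delta}}.$$
Its limit as $N\to\infty$ is denoted $\operatorname{prox}^\delta_{t\varphi}(a)$. We write $\hat P_k^\varphi(a)$ for a call with parameters $(t_k,\delta_k,N_k)$, where always $N_k\ge2$.

The bias of $\operatorname{prox}^\delta$ has been studied by Darbon and Langlois (2021), Morales et al. (2026) and Contador et al. (2026). Lauga and Vaiter (2026) treat it as a non-summable error and prove convergence to approximate solutions when one term is strongly convex.

Apart from Di et al., the closest result on the sampled iteration is Theorem 5.1 of Naldi et al. (2026). It concerns PPM at a fixed temperature and assumes a bounded trajectory. In the convex case it requires $\sum_kN_k^{-1/2}<\infty$, and the limit minimizes a smoothed objective. Their analysis also covers nonconvex functions, which ours does not.

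Finite-difference methods with two evaluations per step are classical (Nesterov and Spokoiny, 2017; Shamir, 2017), and HJ-Prox resembles them when $t/\delta$ is small. Our results concern the self-normalized estimator $\hat P$ itself, for both small and large $t/\delta$.

## 3. HJ-Prox-based Operator Splitting

This section states the results. The proofs are in the Appendix.

### 3.1 Existing Results

Write $\mathbb E_k$ for expectation conditional on the history $\mathcal F_k$ before iteration $k$.

**Theorem 3.1 (Robbins and Siegmund, 1971).** *Let $V_k,\beta_k,c_k,\pi_k\ge0$ be adapted, with $\mathbb E_kV_{k+1}\le(1+\beta_k)V_k+c_k-\pi_k$ and $\sum_k(\beta_k+c_k)<\infty$ almost surely. Then, almost surely, $V_k$ has a finite limit and $\sum_k\pi_k<\infty$.*

We also use Lévy's conditional Borel–Cantelli lemma. For $\mathcal F_{k+1}$-measurable $X_k\ge0$, almost surely $\sum\mathbb E_kX_k<\infty$ implies $\sum X_k<\infty$. The converse holds when the $X_k$ are uniformly bounded.

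**Theorem 3.2 (Bias of HJ-Prox; see Di et al., 2026, Theorem 3.2).** *For convex $\varphi:\mathbb R^d\to\mathbb R$ and every $a$, we have $\|\operatorname{prox}^\delta_{t\varphi}(a)-\operatorname{prox}_{t\varphi}(a)\|\le\sqrt{dt\delta}$.*

For $L$-Lipschitz functions, put $J_k=\exp(2L^2t_k/\delta_k)$. The convergence theorems of Di et al. rest on their Assumptions 3.4 and 3.7, each of which implies
$$\sum_k\sqrt{t_k\delta_k}<\infty,\qquad\sum_kJ_k/N_k<\infty.\tag{1}$$
They take $t_k=O(1/k)$ for PPM and PGD, where their proofs also use $\sum t_k=\infty$. For the other methods they take a constant step.

### 3.2 Convergence Analysis with Few Samples

Define
$$\kappa=1-\sum_ip_i^2,\qquad\chi=\sum_i\Big(p_i-\frac1N\Big)^2=1-\frac1N-\kappa.$$
Thus $1-\kappa$ is the reciprocal of the effective sample size.

**Theorem 3.3 (Sampled Proximal Inequality).** *For every convex $\varphi:\mathbb R^d\to\mathbb R$, all $a,u\in\mathbb R^d$, all $t,\delta>0$ and all $N\ge2$,*
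$$\mathbb E\langle a-\hat P,\hat P-u\rangle\ \ge\ \mathbb E\big[t\kappa\,(\varphi(\hat P)-\varphi(u))\big]-dt\delta.\tag{2}$$
*If $\varphi$ is $L$-Lipschitz and $J=\exp(2L^2t/\delta)$, then also*
$$\mathbb E\chi\le8(J-1)/N.\tag{3}$$

The exact proximal point satisfies (2) with $\kappa=1$ and no last term. So HJ-Prox acts as a proximal step with step size $t\kappa$. When only one function is involved, the shortening affects only the speed.

**Theorem 3.4 (HJ-Prox PPM).** *Suppose $\sup_kt_k<\infty$ and $\sum_kt_k\delta_k<\infty$. The iteration $x_{k+1}=\hat P_k^F(x_k)$ converges almost surely to a minimizer, for every convex $F:\mathbb R^n\to\mathbb R$ that attains its minimum and every $x_1$, if and only if*
$$\sum_k\min\Big\{t_k,\sqrt{t_k\delta_k\log N_k}\Big\}=\infty.\tag{4}$$

In a splitting method, all terms must receive nearly the same effective step. We therefore give the gradient step its own size $\tau_k>0$.

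PGD, for $g+h$, is
$$x_{k+1}=\hat P^g_k\big(x_k-\tau_k\nabla h(x_k)\big).$$

DYS, for $f+g+h$, is
$$x_k=\hat P^f_k(z_k),\qquad y_k=\hat P^g_k\big(2x_k-z_k-\tau_k\nabla h(x_k)\big),\qquad z_{k+1}=z_k+y_k-x_k,$$
and DRS is the case $h=0$.

PDHG, for $f+g\circ A$ with $\|A\|\le1$, is
$$x_k=\hat P^f_k(x_{k-1}-A^\top w_k),\qquad b_k=w_k+A(2x_k-x_{k-1}),\qquad w_{k+1}=b_k-\hat P^g_k(b_k).$$
With exact proximals and constant $t$, Moreau's identity shows that this is the method of Chambolle and Pock (2011), with dual variable $w/t$ and steps $t$ and $1/t$. Steps with product $\lambda\le\|A\|^{-2}$ are obtained by replacing $(A,g)$ with $(\sqrt\lambda A,\ g(\cdot/\sqrt\lambda))$.

In each method, the calls to $f$ or to $g$ may instead use the exact proximal with step $\tau_k$. A function handled by HJ-Prox is called *sampled*. In fully sampled DRS and PDHG, $\tau_k$ appears only in the analysis.

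**Assumption 3.5.**

1. $\sup_kt_k<\infty$, $\sum_kt_k=\infty$, $\sum_kt_k\delta_k<\infty$ and $\limsup_kL'\tau_k<2$.
2. $\sum_kt_k(J_k-1)/N_k<\infty$ and $\sum_k|\tau_k-(1-1/N_k)t_k|<\infty$.
3. $\sum_k|\tau_{k+1}-\tau_k|<\infty$. This item is not needed for PGD.

**Theorem 3.6 (HJ-Prox PGD, DRS, DYS and PDHG).** *Suppose that one of the following holds.*

*(i) The sampled functions are $L$-Lipschitz and Assumption 3.5 holds.*

*(ii) The sampled functions have at most polynomial growth, and for some $N\ge2$, $t_1,\delta_1>0$ and $0<\alpha<1$,*
$$N_k=N,\qquad t_k=t_1/k,\qquad\delta_k=\delta_1k^{-\alpha},\qquad\tau_k=(1-1/N)\,t_k.$$

*Then, in each of the four methods, $x_k$ converges almost surely to a point of $X^*$.*

The schedule in (ii) uses no constant of the problem, and it allows $N=2$.

Part (i) contains the convergence guarantees of Di et al. for PGD, DRS and DYS, because their step sizes and (1) imply Assumption 3.5 with $\tau_k=t_k$. Theorem 3.4 contains their PPM theorem, because (1) gives $\log N_k\ge2L^2t_k/\delta_k$ for large $k$, and hence (4).

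### 3.3 Why Vanishing Steps?

The next theorem determines the cost of keeping the step constant. Fix $t_k=\tau_k=t$. Call a problem *admissible* if $tL'<2$ and its sampled functions are Lipschitz, with any constant.

**Theorem 3.7 (Constant Step).** *Let $\delta_k\to0$.*

*(a) In all four methods, $x_k$ converges almost surely to a point of $X^*$, for every admissible problem and starting point, if and only if*
$$\delta_k\log N_k\to\infty\quad\text{and}\quad\sum_k\delta_k<\infty.\tag{5}$$

*(b) In all four methods, $\operatorname{dist}(x_k,X^*)\to0$ almost surely, for every admissible problem with bounded $X^*$ and every starting point, if and only if*
$$\delta_k\log N_k\to\infty\quad\text{and}\quad\sum_ke^{-\eta\,\delta_k\log^2N_k}<\infty\ \text{ for all }\eta>0.\tag{6}$$

*In both parts, PGD alone forces the conditions. In (b) it does so already on one-dimensional problems with a unique minimizer.*

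Given $(N_k)$, some temperature schedule satisfies (5) exactly when $\sum_k1/\log N_k<\infty$. For sufficiency, take $\delta_k=\omega_k/\log N_k$ with $\omega_k\to\infty$ slowly enough.

For nondecreasing $(N_k)$, some schedule $\delta_k\to0$ satisfies (6) exactly when
$$\log N_k/\sqrt{\log k}\to\infty.$$
For sufficiency, take $\delta_k=\sqrt{\log(k+1)}/\log N_k$. For necessity, (6) and monotonicity give $ke^{-\eta\log^2N_k}\to0$ for every $\eta>0$.

### 3.4 Discussion

The factor $1-1/N$ in the gradient step cannot be dropped. If $\tau_k=t_k$ is used in (ii), Theorem 3.6 applied to $\frac N{N-1}h$ shows that the limit minimizes $f+g+\frac N{N-1}h$, whenever that function has a minimizer.

The condition $\delta_k\log N_k\to\infty$ reflects the familiar sample size requirement of importance sampling (Chatterjee and Diaconis, 2018). The second condition in (6) excludes rare iterations in which one distant sample takes most of the weight.

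Our statements differ in form from those of Di et al. in two places. In DYS, the minimizer is the limit of the proximal outputs $x_k$; at a constant step, $z_k$ generally has a different limit. In PDHG, we sample $g$ rather than $g^*$, and we keep the extrapolation $2x_k-x_{k-1}$ that their recursion omits. Without it, the exact iteration for $f=g^*=0$ and $A=1$ is linear with nonreal eigenvalues of modulus one, and does not converge.

## 4. Example Schedules

The table lists valid schedules for large $k$, with sample sizes rounded up. Here "splitting" means all four methods.

| Setting | $t_k$ | $\tau_k$ | $\delta_k$ | $N_k$ |
|---|---|---|---|---|
| PPM, any convex $F$ | $t$ | – | $k^{-2}$ | $2$ |
| Splitting, polynomial growth | $1/k$ | $t_k/2$ | $k^{-1/2}$ | $2$ |
| Splitting, Lipschitz | $1/k$ | $t_k$ | $k^{-1/2}$ | $\log^2k$ |
| Splitting, admissible, $X^*$ bounded | $t$ | $t$ | $(\log k)^{-1/4}$ | $e^{(\log k)^{2/3}}$ |
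| Splitting, admissible | $t$ | $t$ | $1/(k\log^2k)$ | $e^{k\log^3k}$ |

For comparison, (1) always forces $\sum1/N_k<\infty$. At a constant step it forces $\sum(\log N_k)^{-1/2}<\infty$, so $\log N_k/k^2\to\infty$ when $N_k$ is nondecreasing.

## 5. Limitations and Future Work

Our theorems give almost sure convergence and no rates. They concern real-valued functions, so indicator functions are excluded. The necessity statements in Theorem 3.7 apply to schedules that must work for every Lipschitz constant, and we prove them through PGD. They do not rule out good finite-time behavior on particular problems, such as Di et al. observe with fixed $t$ and $N$. Since $\kappa$ is observed at each call, it may be useful for choosing steps adaptively.

## 6. Conclusion

At every sample size, HJ-Prox satisfies in expectation a proximal inequality with step $t\kappa$. Matching these effective steps across the objective reduces the sample size needed for almost sure convergence to two. At a constant step, the exact requirements are (5) and (6).

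## Appendix A. Proof of the Sampled Proximal Inequality

The known proof of Theorem 3.2 integrates by parts against the limiting Gibbs measure. We integrate by parts against the finite-sample weights instead. Normalized weights are differentiated in the same way in variational inference (Tucker et al., 2019). Put $q_i=p_i(1-p_i)$, so that $\sum q_i=\kappa$.

**Lemma A.1.** *For every Lipschitz map $\psi:\mathbb R^d\to\mathbb R^d$,*
$$\mathbb E\sum_ip_i\langle Y_i-a,\psi(Y_i)\rangle=\sigma^2\,\mathbb E\sum_ip_i\operatorname{div}\psi(Y_i)-t\,\mathbb E\sum_iq_i\langle\nabla\varphi(Y_i),\psi(Y_i)\rangle.$$

*Proof.* Condition on the samples other than $Y_i$. Then $p_i=\pi(Y_i)$, where $\pi(y)=(1+Se^{\varphi(y)/\delta})^{-1}$ for some $S>0$. The function $\pi$ is locally Lipschitz, and $\nabla\pi=-\pi(1-\pi)\nabla\varphi/\delta$ almost everywhere.

Since $\pi$ is quasiconcave with values in $[0,1]$, its variation on any line is at most $2$. Hence each $\psi_j\,\partial_j\pi$ is integrable against the Gaussian density, uniformly in $S$. Gaussian integration by parts in each coordinate gives
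$$\mathbb E\langle Y_i-a,(\pi\psi)(Y_i)\rangle=\sigma^2\,\mathbb E\operatorname{div}(\pi\psi)(Y_i).$$
Use $\sigma^2/\delta=t$, average over $S$, and sum over $i$. ∎

Taking $\psi$ constant gives
$$\mathbb E\hat P-a=-t\,\mathbb E\sum_iq_i\nabla\varphi(Y_i).\tag{7}$$

**Proof of Theorem 3.3.** The map $y\mapsto\langle a-y,y-u\rangle$ is concave. Jensen's inequality, Lemma A.1 with $\psi(y)=y-u$, and convexity of $\varphi$ give
$$\mathbb E\langle a-\hat P,\hat P-u\rangle\ge\mathbb E\sum_ip_i\langle a-Y_i,Y_i-u\rangle\ge t\,\mathbb E\sum_iq_i\big(\varphi(Y_i)-\varphi(u)\big)-d\sigma^2.$$
The numbers $1-p_i$ and $\varphi(Y_i)$ are ordered in the same way. Chebyshev's sum inequality with weights $p_i$, followed by Jensen's inequality, gives
$$\sum_iq_i\varphi(Y_i)\ge\kappa\sum_ip_i\varphi(Y_i)\ge\kappa\,\varphi(\hat P).$$
This proves (2).

For (3), put $s=L\sqrt{t/\delta}$ and $r_i=e^{-\varphi(Y_i)/\delta}/\mathbb Ee^{-\varphi(Y_i)/\delta}$. Then $\log r_i$ is an $s$-Lipschitz function of $\xi_i$ with nonpositive mean. Gaussian concentration (Boucheron et al., 2013, Theorem 5.5) gives
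$$\mathbb Er_i^\nu\le e^{\nu^2s^2/2}\qquad(\nu>0).\tag{8}$$
In particular $\operatorname{Var}r_i\le J-1$.

As in Agapiou et al. (2017) and Di et al., we control the denominator $\bar r=N^{-1}\sum r_i$ separately. We have $\chi\le1$ and $\chi=\sum(r_i-\bar r)^2/(N\bar r)^2$. By Chebyshev's inequality,
$$\mathbb E\chi\le\mathbb P(\bar r<\tfrac12)+\frac4{N^2}\,\mathbb E\sum_i(r_i-\bar r)^2\le\frac{8(J-1)}N.\qquad∎$$

## Appendix B. HJ-Prox-based PPM Convergence

We first bound the effective step from below.

**Lemma B.1.** *If $\varphi$ is $L$-Lipschitz, then $t\,\mathbb E\kappa\ge c\min\{t,\sigma\sqrt{\log N}/L\}$ for a universal constant $c>0$.*

*Proof.* Let $\Phi$ be the standard normal distribution function, and define
$$Q(\zeta)=\inf\{\ell:\mathbb P(\varphi(Y_1)\le\ell)\ge\Phi(\zeta)\}.$$
The Gaussian isoperimetric inequality says that the $\rho$-neighborhood of a set of measure at least $\Phi(\zeta)$ has measure at least $\Phi(\zeta+\rho)$. So the nondecreasing function $Q$ is $\sigma L$-Lipschitz. The values $\varphi(Y_i)$ have the joint law of $Q(\zeta_i)$, for independent standard normals $\zeta_i$.

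If the two smallest values differ by at most $\delta$, then $\kappa\ge1-\max p_i\ge1/(1+e)$. Writing $\rho=\delta/(\sigma L)$ and using order statistics, we obtain
$$(1+e)\,\mathbb E\kappa\ge\mathbb P(\zeta_{(2)}-\zeta_{(1)}\le\rho).$$

The event $\Phi(\zeta_{(2)})\le1/N$ has probability at least
$$\mathbb P(\mathrm{Bin}(N,1/N)=2)=\tfrac12(1-1/N)^{N-1}\ge1/(2e).$$
Given $\zeta_{(2)}=\zeta$ in this event, the gap exceeds $\rho$ with probability
$$\Phi(\zeta-\rho)/\Phi(\zeta)\le e^{-\rho\Phi'(\zeta)/\Phi(\zeta)}\le e^{-c'\rho\sqrt{\log N}}.$$
Here we used log-concavity of $\Phi$ and the Mills ratio bound $\Phi'/\Phi\ge c'\sqrt{\log(1/\Phi)}$ on $(-\infty,0]$. Therefore $\mathbb E\kappa\ge c\min\{1,\rho\sqrt{\log N}\}$. Finally, $t\rho=\sigma/L$. ∎

**Lemma B.2.** *Let $u$ minimize $F$ and let $R>0$. There is $c_R>0$, depending only on $F$, $u$ and $R$, such that every call to $F$ with $\|a-u\|\le R$ satisfies*
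$$t\,\mathbb E\kappa\ge c_R\min\{t,\sigma\sqrt{\log N}\}-2nt\sigma^2.$$

*Proof.* Let $B$ and $B'$ be the closed balls about $u$ of radii $R$ and $R+1$. Let $L>0$ bound the subgradients of $F$ on $B'$, and put
$$\tilde F(x)=\inf_y\{F(y)+L\|x-y\|\}.$$
Then $\tilde F$ is convex, $L$-Lipschitz and minimized at $u$. Also $\tilde F\le F$, with equality on $B'$.

Form $\tilde p_i$ and $\tilde\kappa$ from $\tilde F$ and the same samples. Then $p_i\ge\tilde p_i$ whenever $Y_i\in B'$, so
$$\kappa=\sum_{i\ne j}p_ip_j\ge\tilde\kappa-2\sum_i\tilde p_i\mathbf 1\{Y_i\notin B'\}.$$

Apply Lemma A.1 to $\tilde F$ with $\psi(y)=y-\operatorname{proj}_By$. This vector is a nonnegative multiple of $y-u$, so $\langle\nabla\tilde F,\psi\rangle\ge0$. Also $\operatorname{div}\psi\le n$. Since $a\in B$,
$$\langle y-a,\psi(y)\rangle\ge\operatorname{dist}(y,B)^2\ge\mathbf 1\{y\notin B'\}.$$
Hence $\mathbb E\sum\tilde p_i\mathbf 1\{Y_i\notin B'\}\le n\sigma^2$. Lemma B.1 applied to $\tilde F$ finishes the proof. ∎

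**Proof of Theorem 3.4.** Assume (4). For $u\in X^*$, inequality (2) gives
$$\mathbb E_k\|x_{k+1}-u\|^2\le\|x_k-u\|^2-2\,\mathbb E_k\big[t_k\kappa_k(F(x_{k+1})-\min F)\big]+2nt_k\delta_k.$$
By Theorem 3.1 and Lévy's lemma, almost surely $\|x_k-u\|$ converges and
$$\sum_kt_k\kappa_k\big(F(x_{k+1})-\min F\big)<\infty.$$
Using a countable dense subset of $X^*$, the first conclusion holds for all $u\in X^*$ simultaneously.

The path is bounded, so Lemma B.2 and (4) give $\sum t_k\mathbb E_k\kappa_k=\infty$. Since $t_k\kappa_k$ is uniformly bounded, $\sum t_k\kappa_k=\infty$ almost surely. Thus $\liminf F(x_k)=\min F$, and some cluster point lies in $X^*$. The distance to that point converges, so it converges to zero.

Conversely, suppose (4) fails, and take $F(x)=\|x\|$. By (7), $\|\mathbb E\hat P-a\|\le t$. For every unit vector $e$ we also have
$$\mathbb E\langle e,\hat P-a\rangle\le\sigma\,\mathbb E\max_i\langle e,\xi_i\rangle\le\sigma\sqrt{2\log N}.$$
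Hence $\sup_k\|\mathbb Ex_k-x_1\|\le M$ for a finite $M$ that does not depend on $x_1$. The first display of the proof shows that $(x_k)$ is bounded in $L^2$. If $x_k\to0$ almost surely, then $\mathbb Ex_k\to0$, which is impossible when $\|x_1\|>M$. ∎

## Appendix C. HJ-Prox-based PGD, DRS, DYS and PDHG Convergence

### C.1 A common form

All four methods can be written as
$$\begin{aligned}x_k&=\hat P_k^f(U^\top z_k),&b_k&=W^\top\big(2Ux_k-z_k-\tau_kU\nabla h(x_k)\big),\\ y_k&=\hat P_k^g(b_k),&z_{k+1}&=U\big(x_k-\tau_k\nabla h(x_k)\big)-W(b_k-y_k),\end{aligned}\tag{9}$$
where $U^\top U=I$, $W^\top W=I$ and $W^\top U=A$.

For DRS and DYS, take $U=W=I$. PGD is the further case $f=0$ with its exact proximal. For PDHG, use the lifting of O'Connor and Vandenberghe (2020):
$$U=\begin{pmatrix}I\\0\end{pmatrix},\qquad W=\begin{pmatrix}A^\top\\(I-AA^\top)^{1/2}\end{pmatrix},\qquad z_k=Ux_{k-1}-Ww_k.$$
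The right column of (9) implies
$$y_k-Ax_k=W^\top(z_{k+1}-z_k).\tag{10}$$

Call $(u,v)$ a *solution pair* if $v\in\partial g(Au)$ and $v_f:=-\nabla h(u)-A^\top v\in\partial f(u)$. All functions are finite, so $u\in X^*$ exactly when $u$ belongs to a solution pair. Put
$$z_{u,v}(\tau)=U(u-\tau\nabla h(u))-\tau Wv.$$
Then $U^\top z_{u,v}(\tau)=u+\tau v_f$. For PGD, $z_{u,v}(\tau)=u$.

Let $T_\tau$ be the map $z_k\mapsto z_{k+1}$ in (9) with exact proximals of step $\tau>0$. Its fixed points are exactly the points $z_{u,v}(\tau)$. Indeed, at such a point $x=u$, $b=Au+\tau v$ and $y=Au$. Conversely, at a fixed point $z$, (10) gives $y=Ax$. Then $(u,v)=(x,(b-y)/\tau)$ is a solution pair with $z=z_{u,v}(\tau)$.

The next lemma is the inequality of Davis and Yin (2017), written for arbitrary outputs $x$ and $y$.

**Lemma C.1.** *Let $0<\theta<1$ and $\tau L'\le2\theta^2$. Suppose two tuples $(z,x,b,y,z^+)$ satisfy the right column of (9) with step $\tau$. Denote their differences by tildes, and let $\tilde H$ be the difference of their values of $\nabla h(x)$. Put*
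$$I_f=\langle U^\top\tilde z-\tilde x,\tilde x\rangle,\qquad I_g=\langle\tilde b-\tilde y,\tilde y\rangle,\qquad I_h=\langle\tilde H,\tilde x\rangle.$$
*Then*
$$\|\tilde z^+\|^2\le\|\tilde z\|^2-(1-\theta)\big(\|\tilde z^+-\tilde z\|^2+2\tau I_h\big)-2I_f-2I_g.$$

*Proof.* Let $X=U\tilde x$ and $Y=X+\tilde z^+-\tilde z$. Then $W^\top Y=\tilde y$ and $W(\tilde b-\tilde y)=2X-\tilde z-\tau U\tilde H-Y$. Hence
$$I_f=\langle\tilde z-X,X\rangle,\qquad I_g=\langle2X-\tilde z-\tau U\tilde H-Y,\,Y\rangle.$$
Expanding $\|\tilde z+Y-X\|^2$ gives
$$\|\tilde z^+\|^2=\|\tilde z\|^2-\|Y-X\|^2-2I_f-2I_g-2\tau I_h-2\tau\langle U\tilde H,Y-X\rangle.$$
By cocoercivity of $\nabla h$, $\|\tilde H\|^2\le L'I_h$. So the last term is at most
$$\theta\|Y-X\|^2+\tau^2L'I_h/\theta\le\theta\|Y-X\|^2+2\theta\tau I_h.\qquad∎$$

### C.2 Proof of Theorem 3.6

In both cases, $\tau_k$ is bounded, $\sum\tau_k=\infty$ and $\sum t_k\delta_k<\infty$. After discarding finitely many iterations, we may fix $\theta<1$ with $\tau_kL'\le2\theta^2$. Constants $C$ below do not depend on $k$.

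**Step 1: a single call.** Consider a call to $\varphi\in\{f,g\}$ with input $a$ and output $P$. In this step, expectations are conditional on everything before the call.

Define the effective step $\gamma=t_k\kappa$ for a sampled call and $\gamma=\tau_k$ for an exact one. Put $\Delta=|\gamma-\tau_k|$, which is uniformly bounded. For $v'\in\partial\varphi(u')$, let
$$D(y)=\varphi(y)-\varphi(u')-\langle v',y-u'\rangle\ge0.$$
By (2), or by the exact proximal inequality,
$$\mathbb E\langle a-P-\tau_kv',P-u'\rangle\ge\mathbb E[\gamma D(P)]-\|v'\|\,\mathbb E\big[\Delta\|P-u'\|\big]-dt_k\delta_k.\tag{11}$$

Write $P=\operatorname{prox}_{\lambda_k\varphi}(a)+e_k^\varphi$. Here $\lambda_k=0$ for sampled calls in case (ii), so that the proximal map is the identity, and $\lambda_k=\tau_k$ otherwise. We claim that $\mathbb E\|e_k^\varphi\|^2$ has a deterministic summable bound.

For exact calls the error is zero. For sampled calls in case (ii), $\|e_k^\varphi\|\le\sigma_k\max\|\xi_i\|$, which gives the bound $Ndt_k\delta_k$. For sampled calls in case (i), (3) gives
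$$\mathbb E\Delta\le|\tau_k-(1-1/N_k)t_k|+8t_k(J_k-1)/N_k,\tag{12}$$
which is summable. Apply (11) with $u'=\operatorname{prox}_{\tau_k\varphi}(a)$ and $v'=(a-u')/\tau_k$. The left side is $-\mathbb E\|e_k^\varphi\|^2$, and $\|v'\|\le L$. Young's inequality yields
$$\mathbb E\|e_k^\varphi\|^2\le L^2\,\mathbb E\Delta^2+2dt_k\delta_k.$$
This proves the claim. In particular, $e_k^f,e_k^g\to0$ almost surely.

**Step 2: a Lyapunov inequality.** Fix a solution pair $(u,v)$. Define $D_f$, $D_g$ and $D_h$ as in Step 1, using the pairs $(u,v_f)$, $(Au,v)$ and $(u,\nabla h(u))$. Then
$$D_f(x)+D_g(Ax)+D_h(x)=F(x)-\min F.\tag{13}$$
Put
$$V_k=\|z_k-z_{u,v}(\tau_k)\|^2,\qquad\mu_k=\mathbb E_k[\Delta_k^f+\Delta_k^g],$$
$$\Pi_k=(1-\theta)\big(\|z_{k+1}-z_k\|^2+2\tau_kD_h(x_k)\big)+2\gamma_k^fD_f(x_k)+2\gamma_k^gD_g(y_k).$$
Proximal maps are nonexpansive, $u'=\operatorname{prox}_{\lambda\varphi}(u'+\lambda v')$, and $\nabla h$ is Lipschitz. Therefore
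$$\|x_k-u\|+\|y_k-Au\|\le C\big(1+\sqrt{V_k}+\|e_k^f\|+\|e_k^g\|\big).\tag{14}$$

Apply Lemma C.1 to iteration $k$ and the stationary tuple at $z_{u,v}(\tau_k)$. We have $I_h\ge D_h(x_k)$, and (11) bounds $\mathbb E_kI_f$ and $\mathbb E_kI_g$ from below. Using (14) and $\Delta\|e\|\le C\Delta+\|e\|^2$, we obtain
$$\mathbb E_k\big[\|z_{k+1}-z_{u,v}(\tau_k)\|^2+\Pi_k\big]\le V_k+C\mu_k(1+\sqrt{V_k})+c_k,$$
where $c_k$ is deterministic and summable.

Let $\beta_k=\|z_{u,v}(\tau_{k+1})-z_{u,v}(\tau_k)\|$. This is zero for PGD and at most $C|\tau_{k+1}-\tau_k|$ in general, so it is summable. Summable step increments are a standard device for variable-step splitting (Lorenz and Tran-Dinh, 2019; Atenas et al., 2025). Since $(r+\beta)^2\le(1+\beta)r^2+\beta+\beta^2$, enlarging $C$ and $c_k$ gives
$$\mathbb E_k[V_{k+1}+\Pi_k]\le(1+\beta_k)V_k+C\mu_k(1+\sqrt{V_k})+c_k.\tag{15}$$

**Step 3: $\sum\mu_k<\infty$ almost surely.** In case (i) this follows from (12).

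In case (ii), a sampled call has $\Delta=t_k\chi$, so $\mu_k\le C/k$. Fix $\eta>0$. Then
$$C\mu_k(1+\sqrt{V_k})\le\eta V_k/k+C_\eta/k.$$
Let $\Gamma_k=\prod_{j<k}(1+\eta/j)$, which is of order $k^\eta$. Dividing (15) by $\Gamma_{k+1}$ gives
$$\mathbb E_k\frac{V_{k+1}}{\Gamma_{k+1}}\le(1+\beta_k)\frac{V_k}{\Gamma_k}+\frac{C_\eta}{k\Gamma_{k+1}}+c_k.$$
By Theorem 3.1, $V_k=O(k^\eta)$ almost surely.

A convex function of polynomial growth satisfies $|\varphi(y)-\varphi(a)|\le C(1+\|a\|+\|y\|)^\nu\|y-a\|$ for some $\nu$. Let $\Xi$ be the largest norm among the at most $2N$ standard Gaussian vectors drawn in iteration $k$. The inputs of both calls have norm at most $C(1+\sqrt{V_k}+\Xi)$. The softmax map is $1$-Lipschitz in the Euclidean norm, so
$$\chi\le\delta_k^{-2}\sum_i\big(\varphi(Y_i)-\varphi(a)\big)^2\le C\,\frac{t_k}{\delta_k}\big(1+\sqrt{V_k}+\Xi\big)^{2\nu}\,\Xi^2.$$
Thus
$$\mu_k\le C\,\frac{t_k^2}{\delta_k}(1+V_k)^\nu=O(k^{\alpha-2+\nu\eta}).$$
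This is summable when $\eta$ is small enough.

**Step 4: the limit.** Apply Theorem 3.1 to (15), using $\sqrt{V_k}\le1+V_k$, and then Lévy's lemma. Almost surely,
$$V_k\text{ converges},\qquad\sum_k\Pi_k<\infty,\qquad\sum_k(\Delta_k^f+\Delta_k^g)<\infty.$$
The quantity $\sqrt{V_k}$ is Lipschitz in $(u,v)$, uniformly in $k$. By separability, $V_k$ converges for all solution pairs simultaneously, almost surely.

Fix such a path, on which also $e_k^f,e_k^g\to0$. All iterates are bounded and $z_{k+1}-z_k\to0$. By (10), $y_k-Ax_k\to0$. Since $D_f(x_k)$ and $D_g(y_k)$ are bounded, we may replace the effective steps in $\Pi_k$ by $\tau_k$ at a summable cost. This gives
$$\sum_k\tau_k\big(D_f(x_k)+D_g(y_k)+D_h(x_k)\big)<\infty.$$
Because $\sum\tau_k=\infty$, the bracket tends to zero along a subsequence. Refine the subsequence so that $(z_k,x_k,\tau_k)\to(\bar z,\bar u,\bar\tau)$. By (13), $\bar u\in X^*$.

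We claim that $\bar z=z_{\bar u,\bar v}(\bar\tau)$ for some solution pair $(\bar u,\bar v)$.

- If $\bar\tau>0$, we are in case (i). Passing to the limit in (9) gives $T_{\bar\tau}\bar z=\bar z$ and $\bar u=\operatorname{prox}_{\bar\tau f}(U^\top\bar z)$. The description of the fixed points in C.1 proves the claim.
- If $\bar\tau=0$, local boundedness of $\partial g$ gives $\|b_k-y_k\|\le O(\tau_k)+\|e_k^g\|\to0$ along the subsequence. Then (9) gives $\bar z=U\bar u$, which equals $z_{\bar u,\bar v}(0)$ for any solution pair $(\bar u,\bar v)$.

For this pair, $V_k\to0$ along a subsequence, and hence along the whole sequence. Finally, $\bar u=\operatorname{prox}_{\lambda_kf}(\bar u+\lambda_k\bar v_f)$ gives
$$\|x_k-\bar u\|\le\sqrt{V_k}+(\tau_k-\lambda_k)\|\bar v_f\|+\|e_k^f\|\to0.\qquad∎$$

## Appendix D. Constant-Step Convergence

We prove the four implications of Theorem 3.7.

### D.1 Sufficiency of (5)

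For any $L$, the condition $\delta_k\log N_k\to\infty$ gives
$$J_k/N_k\le e^{-1/\delta_k}=o(\delta_k)\qquad\text{for large }k.\tag{16}$$
Thus (5) implies Assumption 3.5, and Theorem 3.6(i) applies.

### D.2 Sufficiency of (6)

**The errors tend to zero.** Condition on the input $a$ of a sampled call, and use the notation of (8). Then
$$\hat P-a=\sigma\,\frac{N^{-1}\sum r_i\xi_i}{N^{-1}\sum r_i},\qquad\operatorname{prox}_{t\varphi}^\delta(a)-a=\sigma\,\mathbb E[r_1\xi_1].$$
By Theorem 3.2, the second vector has norm at most $tL+\sqrt{dt\delta}$.

Let $X_i$ be $r_i$ or one coordinate of $r_i\xi_i$, and let $\bar X$ be the sample mean. For $\nu\ge2$, (8) and the Cauchy–Schwarz inequality give $\|X_1\|_{L^\nu}\le\sqrt{2\nu}\,e^{\nu s^2}$. The Marcinkiewicz–Zygmund inequality then gives, with a universal constant $C$,
$$\|\bar X-\mathbb EX_1\|_{L^\nu}\le C\sqrt{\nu/N}\,\|X_1\|_{L^\nu}\le\sqrt2\,C\nu e^{\nu s^2}N^{-1/2}.$$

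Choose $\nu=\log N/(4s^2)$. For large $k$ we have $2\le\nu\le\log N$, and the right side is at most $N^{-1/5}$. By Markov's inequality, uniformly in $a$,
$$\mathbb P\big(|\bar X-\mathbb EX_1|>N^{-1/10}\big)\le N^{-\nu/10}=\exp\Big(-\frac{\delta\log^2N}{40L^2t}\Big).$$
These probabilities are summable by (6). The Borel–Cantelli lemma and Theorem 3.2 show that the errors $\hat P-\operatorname{prox}_{t\varphi}(a)$ tend to zero almost surely. Consequently $z_{k+1}-Tz_k\to0$, where $T=T_t$.

**The iterates are bounded.** The set $\operatorname{Fix}T$ is nonempty and compact, because $X^*$ is bounded and $\partial g$ is locally bounded. Put $G=I-T$. For exact proximals $I_f,I_g,I_h\ge0$, so Lemma C.1 gives
$$\|Tz-Tz'\|^2\le\|z-z'\|^2-(1-\theta)\|Gz-Gz'\|^2.\tag{17}$$
Expanding (17) and using $2/(2-\theta)\le1+\theta$, we get
$$\|Gz-Gz'\|^2\le(1+\theta)\langle Gz-Gz',z-z'\rangle.$$
Hence $G$ is monotone, and for $z^*\in\operatorname{Fix}T$,
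$$\|Tz-z^*\|^2\le\|z-z^*\|^2-(1-\theta)\langle Gz,z-z^*\rangle.$$

Choose $R$ so that $\operatorname{Fix}T$ lies in the open ball of radius $R$ about $z^*$. By compactness, $\langle Gz,z-z^*\rangle\ge c\|z-z^*\|$ on the boundary of this ball, for some $c>0$. Monotonicity along rays from $z^*$ extends the bound to the exterior. Therefore
$$\|Tz-z^*\|\le\max\{R,\ \|z-z^*\|-(1-\theta)c/2\}.$$
Since $z_{k+1}-Tz_k\to0$, the sequence $(z_k)$ is bounded.

**The iterates approach the solution set.** Let $\rho(z)=\operatorname{dist}(z,\operatorname{Fix}T)$. By (17), $\rho(Tz)\le\rho(z)$, with strict inequality outside $\operatorname{Fix}T$. Take a compact set containing the iterates. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, on this set,
$$\rho(Tz)\le\max\{\varepsilon,\ \rho(z)-c_\varepsilon\}.$$
Thus $\limsup\rho(z_k)\le\varepsilon$ for every $\varepsilon>0$. The nonexpansive map $z\mapsto\operatorname{prox}_{tf}(U^\top z)$ sends $\operatorname{Fix}T$ into $X^*$, so $\operatorname{dist}(x_k,X^*)\to0$.

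### D.3 Necessity of (6)

Let $H$ be the Huber function, equal to $\|x\|^2/2$ for $\|x\|\le1$ and to $\|x\|-1/2$ otherwise. For any $L>0$, run PGD on $\mathbb R$ with
$$g(x)=-Lx,\qquad h(x)=Lx+H(x)/(2t).$$
This problem is admissible and has the unique minimizer $0$. The displacement produced by the $k$th call is
$$Z_k=\sigma_k\sum_ip_i\xi_i,\qquad p_i\propto e^{s_k\xi_i},\qquad s_k=L\sqrt{t/\delta_k}.$$
If $x_k\to0$ almost surely, then $Z_k=x_{k+1}-x_k+th'(x_k)\to tL$ almost surely.

We have $\mathbb E|Z_k|\le\sqrt{2t\delta_k\log(2N_k)}$. Fatou's lemma gives $\liminf\delta_k\log(2N_k)\ge tL^2/2$. Since $L$ is arbitrary and $\delta_k\to0$, it follows that $\delta_k\log N_k\to\infty$. In particular $s_k^2=o(\log N_k)$.

Put $\ell_k=2\log N_k/s_k$, so that $\ell_k/\sqrt{\log N_k}\to\infty$. Let $E_k$ be the event that the samples of iteration $k$ satisfy
$$\xi_1\ge\ell_k,\qquad\max_{i\ge2}|\xi_i|\le2\sqrt{\log N_k}.$$
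These events are independent, and $\mathbb P(E_k)\ge\frac12e^{-\ell_k^2}$ for large $k$. On $E_k$, for large $k$,
$$\sum_{i\ge2}e^{s_k\xi_i}\le N_k^2\le e^{s_k\xi_1},$$
so $p_1\ge1/2$. Hence, on $E_k$,
$$Z_k\ge\sigma_k\big(\ell_k/2-\sqrt{\log N_k}\big)\ge\sigma_k\ell_k/4=\frac{\delta_k\log N_k}{2L}.$$
The right side tends to infinity, so almost surely only finitely many $E_k$ occur. The second Borel–Cantelli lemma gives
$$\sum_k\exp\Big(-\frac{4\delta_k\log^2N_k}{L^2t}\Big)<\infty.$$
As $L$ is arbitrary, (6) follows.

### D.4 Necessity of (5)

By D.3 we have $\delta_k\log N_k\to\infty$. Suppose that $\sum\delta_k=\infty$. Run PGD on $\mathbb R^2$ with $h=0$ and
$$g(y)=H(y)-\langle e_1,y\rangle.$$
This function is $2$-Lipschitz and is minimized on the ray $\{re_1:r\ge1\}$. We show that the iterates are almost surely unbounded.

The gradient $\nabla g(y)=y/\max\{1,\|y\|\}-e_1$ is Lipschitz, and almost everywhere
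$$\tfrac12\|\nabla g\|^2\le-\partial_1g\le2,\qquad\operatorname{div}\nabla g(y)\ge\frac1{1+\|y\|}.$$
For a call with input $a$, put
$$\Theta=\mathbb E\sum_ip_i\|\nabla g(Y_i)\|^2\le4,\qquad B=\mathbb E\sum_ip_i\|Y_i-a\|^2.$$

Lemma A.1 with $\psi(y)=y-a$ gives $B\le2\sigma^2+t\sqrt{\Theta B}$, so $\sqrt B\le\sqrt2\,\sigma+t\sqrt\Theta$. Jensen's inequality and Lemma A.1 with $\psi=\nabla g$ give
$$\frac{\sigma^2}{1+\|a\|+\sqrt B}\le\sigma^2\,\mathbb E\sum_ip_i\operatorname{div}\nabla g(Y_i)\le\sqrt{B\Theta}+t\Theta\le\sqrt2\,\sigma\sqrt\Theta+2t\Theta.$$
For $\|a\|\le R$, these bounds imply $\Theta\ge c_R\sigma^2$ and $B\le C_R\Theta$, uniformly in $k$.

By (7), (3) and (16),
$$\mathbb E\langle e_1,\hat P-a\rangle\ge t\Big(\frac\Theta2-2\,\mathbb E\sum_ip_i^2\Big)\ge t\Big(\frac\Theta2-\frac{16J_k}{N_k}\Big)\ge\frac{t\Theta}4$$
for all large $k$ and all $\|a\|\le R$.

Write $\langle e_1,x_k-x_1\rangle=S_k+M_k$, where $S_k$ is the sum of the conditional means of the increments and $M_k$ is a square-integrable martingale. The conditional variance of each increment is at most $B$. On the event $\sup_k\|x_k\|\le R$, the bounds above and $\sum\delta_k=\infty$ give
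$$S_k\to\infty,\qquad\langle M\rangle_k=O(S_k).$$
By the martingale strong law, $M_k$ converges almost surely where $\langle M\rangle_\infty<\infty$, and $M_k=o(\langle M\rangle_k)$ almost surely elsewhere. So $M_k=o(S_k)$ and $\langle e_1,x_k\rangle\to\infty$ almost surely on this event. The event therefore has probability zero for every $R$, and the iterates are almost surely unbounded. This completes the proof of Theorem 3.7. ∎
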